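\documentclass[12pt,a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Log}{\operatorname{Log}}

\title[The soft maximum of free random variables]{Convergence of densities for the soft maximum of free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The spectral maximum of free random variables is the limit as $\beta\to\infty$ of the soft maximum $\beta^{-1}\log\sum_j e^{\beta X_j}$, which is built from a free sum. Densities of free sums converge without smoothness of the samples, whereas densities of maxima require a von Mises condition. We locate the transition. For normalized samples in a max-domain of attraction and $\beta=\beta_n\to\infty$, the density of the soft maximum converges to the free extreme value density, locally uniformly inside its support, if and only if convergence in distribution holds and a von Mises condition holds on average over windows of length of order $\beta^{-2}$. If the window averages are only bounded, the local limits are free convolutions with semicircular laws. If the hypotheses extend across the left endpoint, the jump of the limit density is resolved by a universal profile given by the Lambert function.
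\end{abstract}

\maketitle

\section{Introduction}

A normalized maximum of independent samples can converge in distribution while its density oscillates or does not exist. De Haan and Resnick \cite{HR82} obtained convergence of densities from the von Mises conditions, and Sweeting \cite{Sw85} showed that these conditions are necessary for locally uniform convergence. The passage from sums to maxima is also classical. At the level of distributions it was studied by Darling \cite{D52} for slowly varying tails, by Schlather \cite{S01} for $\ell^p$-norms, and by Ben Arous, Bogachev and Molchanov \cite{BBM05} for sums of exponentials.

Free extreme value theory is due to Ben Arous and Voiculescu \cite{BV06}. For $\alpha\in\R$ put
\[
T(x):=\begin{cases}
x^{-\alpha}\ \text{ on } J:=(0,\infty), & \alpha>0\quad\text{(Fr\'echet type)};\\
(-x)^{-\alpha}\ \text{ on } J:=(-\infty,0), & \alpha<0\quad\text{(Weibull type)};\\
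e^{-x}\ \text{ on } J:=\R, & \alpha=0\quad\text{(Gumbel type)}.
\end{cases}
\]
Let $\lambda:=-T'$, let $\ell$ be the point where $T(\ell)=1$, and let $I:=J\cap(\ell,\infty)$. The free extreme value distribution $\Phi=\Phi_\alpha^{\rm free}$ is carried by $I$. There $\Phi=1-T$, and the density $\varphi=\varphi_\alpha^{\rm free}$ equals $\lambda$.

Let $X_1,X_2,\dots$ be free selfadjoint operators affiliated with a tracial $W^*$-probability space, with a common distribution function $F$. Throughout the paper we assume that $F$ lies in a max-domain of attraction: for some $a_n>0$ and $b_n\in\R$,
\begin{equation}\label{eq:D}
T_n(x):=n\bigl(1-F(a_nx+b_n)\bigr)\to T(x),\qquad x\in J.
\end{equation}
The normalized spectral maximum $W_n=(X_1\lor\dots\lor X_n-b_n)/a_n$ has the distribution function $\max\{1-T_n,0\}$, so it converges to $\Phi$. Ueda \cite{U22} gave rates for this convergence. Kindaichi and Ueda \cite{KU} proved convergence of the densities, with rates, under the von Mises condition. Some smoothness is indispensable here, because the law of $W_n$ is just a rescaled piece of the tail of $F$.

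Free sums behave in the opposite way. Bercovici and Voiculescu \cite{BV95} found that densities converge in the free central limit theorem even for discrete samples. Bercovici, Wang and Zhong \cite{BWZ18} extended this \emph{superconvergence} to all non-degenerate freely infinitely divisible limits, away from at most one point. General triangular arrays are treated in \cite{BHWZ}.

These two operations are connected by the \emph{soft maximum}
\[
W_{n,\beta}:=\frac1\beta\log\sum_{j=1}^n\exp\Bigl(\beta\,\frac{X_j-b_n}{a_n}\Bigr),\qquad 0<\beta<\infty .
\]
For bounded samples, $W_{n,\beta}\to W_n$ as $\beta\to\infty$. This is Kato's formula \cite{K79} in the form of \cite[Corollary 2.5 and Proposition 3.5]{BV06}. For large $n$, the soft maximum has a continuous density $w_{n,\beta}$, however singular $F$ is. This suggests the following question. \emph{If $\beta=\beta_n\to\infty$, how much smoothness of $F$ is needed for $w_{n,\beta}\to\varphi$?} The superconvergence theorems do not answer it, since the sum under the logarithm then has no non-degenerate limit under any affine normalization. We are not aware of earlier work on this question.

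Let $\nu_n$ be the measure of total mass $n$ with $\nu_n((x,\infty))=T_n(x)$ for $x\in\R$. For an open interval $O\subset J$, consider the following conditions \emph{on $O$}.
\begin{enumerate}
\item[(N)] $\int_{(-\infty,x]}e^{\beta_n(t-x)}\,d\nu_n(t)\to0$ for every $x\in O$.
\item[(B)] $\limsup_n\sup_{x\in K}\beta_n^2\,\nu_n((x,x+\beta_n^{-2}])<\infty$ for every compact $K\subset O$.
\item[(M)] For every $h>0$, locally uniformly in $x\in O$,
\[
\frac{T_n(x)-T_n(x+h\beta_n^{-2})}{h\beta_n^{-2}}\to\lambda(x).
\]
\end{enumerate}
Condition (N) says that the non-extreme part of the sample is negligible. It holds on $J$ whenever $\beta_n/\log n\to\infty$. Condition (M) is the von Mises relation $-T_n'\to\lambda$ with a difference quotient in place of the derivative. It implies (B).

\begin{theorem}
Assume \eqref{eq:D} and let $\beta=\beta_n\to\infty$.
\begin{itemize}
\item {\bf Convergence of densities.} $W_{n,\beta}$ converges to $\Phi$ in distribution if and only if (N) holds on $I$. Moreover, $w_{n,\beta}\to\varphi$ locally uniformly on $I$ if and only if (N) and (M) hold on $I$.
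\item {\bf Semicircular smoothing.} Assume (N) and (B) on $I$. Let $y_n\to x\in I$, and suppose that $\beta^2\nu_n(y_n+\beta^{-2}\,\cdot\,)$ converges vaguely to $\sigma$. Then there are $x_n=y_n+\beta^{-1}(\log\Phi(x)+o(1))$ such that $w_{n,\beta}(x_n+\beta^{-2}\,\cdot\,)$ converges locally uniformly to the density of the free convolution of $\sigma$ with the semicircular law of variance $1/\Phi(x)$, in the sense of Definition \ref{def:q}.
\item {\bf The left edge.} Assume (N) and (M) on an open interval containing $I\cup\{\ell\}$, and let $\ell_n$ be the bottom of the spectrum of $W_n$. Then, for every $b\in I$,
\[
\sup_{x\le b}\Bigl|w_{n,\beta}(x)-\lambda(x\lor\ell)\,\Lambda\Bigl(\beta(x-\ell_n)+\log\frac{\beta}{\lambda(\ell)}\Bigr)\Bigr|\to0 .
\]
Here $\pi\Lambda(s)$ is the imaginary part of the principal branch of the Lambert function at $-e^s+i0$.
\end{itemize}
\end{theorem}

The three parts are Theorems \ref{thm:main}, \ref{thm:local} and \ref{thm:edge}. The exponent $2$ has a heuristic explanation. A free sum spreads a spectral band of small total trace $m$ over a relative width of order $\sqrt m$, which becomes $\sqrt m/\beta$ after applying $\beta^{-1}\log$. A window of length $h$ carries a trace of order $h$, so it is smoothed out when $\sqrt h/\beta\gg h$.

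For integer-valued samples with probabilities $\sim\alpha k^{-\alpha-1}$, the threshold is $\beta_n\asymp n^{1/(2\alpha)}$. At the threshold the local density is that of the free unitary Brownian motion (Example \ref{ex:lattice}). For smooth samples we compute the correction of order $1/\beta$ (Corollary \ref{cor:rate}). We make no claim about uniformity at the right endpoint of $I$.

\section{Subordination in logarithmic coordinates}

From now on $\beta=\beta_n\to\infty$ and $n$ is sufficiently large. The letters $c,C$ denote positive constants independent of $n$. By monotonicity, \eqref{eq:D} holds locally uniformly. We write $\Phi_n:=1-T_n$, and $\rho_n$ for the law of $W_{n,\beta}$.

Let $\nu$ be a finite measure on $\R$ and let $\zeta=y+i\theta/\beta$ with $0<\theta<2\pi$. Put $D_\theta(s):=(2\cosh s-2\cos\theta)^{-1}$ and
\begin{gather*}
U_\nu(\zeta):=\int\frac{d\nu(t)}{1-e^{\beta(\zeta-t)}},\qquad
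Q_\nu(\zeta):=\int D_\theta(\beta(y-t))\,d\nu(t),\\
m_\nu(y):=\int e^{-\beta|y-t|}\,d\nu(t).
\end{gather*}
The number $(1-e^{s+i\theta})^{-1}$ has imaginary part $D_\theta(s)\sin\theta$, and its squared distance from $\mathbf 1_{\{s<0\}}$ is $e^{-|s|}D_\theta(s)$. With the Cauchy--Schwarz inequality this gives
\begin{equation}\label{eq:CS}
\Im U_\nu(\zeta)=Q_\nu(\zeta)\sin\theta,\qquad |U_\nu(\zeta)-\nu((y,\infty))|^2\le m_\nu(y)Q_\nu(\zeta).
\end{equation}
Comparing the integrands, we also have
\begin{equation}\label{eq:Qm}
\tfrac14 m_\nu(y)\le Q_\nu(\zeta)\le 2m_\nu(y),\qquad \pi/3\le\theta\le\pi .
\end{equation}
Next, set
\[
P_\nu(\zeta):=\frac\beta\pi\Im U_\nu(\zeta)=\int k_\theta(y-t)\,d\nu(t),\qquad k_\theta(t):=\frac\beta\pi D_\theta(\beta t)\sin\theta .
\]
For $0<\theta\le\pi$, the function $k_\theta$ is the Poisson kernel of a strip. It is nonnegative, even and nonincreasing in $|t|$, and
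\begin{equation}\label{eq:k}
\int k_\theta\,dt=1-\frac\theta\pi,\qquad k_\theta(0)\le\frac{\beta}{\pi\theta},\qquad k_\theta(t)\le\beta e^{-\beta|t|}\quad(|t|\ge1/\beta).
\end{equation}
We write $U,Q,P,m$ when $\nu=\nu_n$, and we put $V:=U_{\rho_n}$.

\begin{lemma}\label{lem:tail}
If $\beta_n/\log n\to\infty$, then (N) holds on $J$. If (N) holds on $O$ and $K\subset O$ is compact, then for every small $\delta>0$,
\begin{equation}\label{eq:far}
\sup_{y\in K}\int_{|t-y|\ge\delta}e^{-\beta|t-y|}\,d\nu_n(t)\le Ce^{-\beta\delta},
\end{equation}
and $m\to0$ uniformly on $K$.
\end{lemma}

\begin{proof}
The integral in (N) is at most $ne^{-\beta\delta}+T_n(x-\delta)-T_n(x)$, which proves the first claim. For the second, choose $a\in O$ with $a\le\min K-\delta$. The integral in \eqref{eq:far} is at most
\[
e^{-\beta\delta}\Bigl(\int_{(-\infty,a]}e^{\beta(t-a)}\,d\nu_n(t)+T_n(a)\Bigr).
\]
The remaining part of $m(y)$ is at most $T_n(y-\delta)-T_n(y+\delta)=O(\delta)+o(1)$.
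\end{proof}

We use the following results of Belinschi and Bercovici \cite{BB04,BB05}, in the form given by Huang \cite[Section 2, (3.1), Corollary 3.7 and Proposition 4.3]{H15}. Let $\mu$ be a probability measure on $(0,\infty)$ whose atoms have mass less than $1-1/n$. Let $G_\mu(z)=\int(z-t)^{-1}d\mu(t)$ and
\[
H(z):=nz-\frac{n-1}{G_\mu(z)},\qquad \Omega:=\{z\in\C^+:\Im H(z)>0\}.
\]
Then $H$ extends to a homeomorphism of $\overline\Omega$ onto $\C^+\cup\R$. Its inverse $\omega$ maps $\C^+$ analytically onto $\Omega$, and
\begin{equation}\label{eq:sub}
G_{\mu^{\boxplus n}}(z)=G_\mu(\omega(z))=\frac{n-1}{n\omega(z)-z},\qquad z\in\C^+ .
\end{equation}
The last denominator has no zero in $\C^+\cup\R$. Finally, $H$ is analytic on $\C\setminus[0,\infty)$, and there is a nonzero positive measure $\eta$ on $[0,\infty)$ such that
\begin{equation}\label{eq:ImH}
\Im H(z)=\Im z\,\Bigl(1-\int\frac{d\eta(t)}{|z-t|^2}\Bigr).
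\end{equation}

We apply this to the law $\mu$ of $\exp(\beta(X_1-b_n)/a_n)$. The condition on atoms holds for large $n$, because $F$ is non-degenerate. Let $\Sigma:=\{0<\Im\zeta<\pi/\beta\}$. For $u\in\C\setminus[1,\infty)$ and $\zeta\in\Sigma$, define
\[
L(u):=\Log(1-u)-\Log(1-u/n),\qquad \Xi(\zeta):=\zeta+\beta^{-1}L(U(\zeta)).
\]
Since $L(u)=\log n-\int_1^n(r-u)^{-1}dr$, we have
\begin{equation}\label{eq:ImL}
\Im L(u)=-\Im u\int_1^n\frac{dr}{|r-u|^2},
\end{equation}
and this lies in $(-\pi,0)$ for $u\in\C^+$.

\begin{lemma}\label{lem:sub}
The function $V$ extends continuously from $\Sigma$ to $\Sigma\cup\R$, and $\rho_n$ has the density $w_{n,\beta}=\frac\beta\pi\Im V|_\R$. The map
\begin{equation}\label{eq:Z}
Z(\xi):=\xi-\beta^{-1}L(V(\xi))
\end{equation}
sends $\Sigma$ into $\Sigma$, with $U\circ Z=V$ and $\Xi\circ Z=\mathrm{id}$. If $\zeta\in\Sigma$ and $\Im\Xi(\zeta)\ge0$, then $V(\Xi(\zeta))=U(\zeta)$.
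\end{lemma}

\begin{proof}
We have
\[
V(\xi)=1-e^{\beta\xi}G_{\mu^{\boxplus n}}(e^{\beta\xi}),\qquad U(\zeta)=n\bigl(1-e^{\beta\zeta}G_\mu(e^{\beta\zeta})\bigr).
\]
The first assertion follows from \eqref{eq:sub} and Stieltjes inversion. The formula for $U$ gives
\begin{equation}\label{eq:H}
H(e^{\beta\zeta})=e^{\beta\zeta}\,\frac{1-U(\zeta)}{1-U(\zeta)/n}.
\end{equation}
On $\Sigma$ this equals $e^{\beta\Xi(\zeta)}$, and $|\beta\Im\Xi|<\pi$. Hence $e^{\beta\zeta}\in\Omega$ exactly when $\Im\Xi(\zeta)>0$, and $\Xi$ maps the set of these $\zeta$ bijectively onto $\Sigma$.

Multiplying $H(\omega(z))=z$ by $G_\mu(\omega(z))$ gives
\[
1-zG_{\mu^{\boxplus n}}(z)=n\bigl(1-\omega(z)G_\mu(\omega(z))\bigr).
\]
Thus $V\circ\Xi=U$ on that set, and the inverse of $\Xi$ is \eqref{eq:Z}. The case $\Im\Xi(\zeta)=0$ follows by continuity, because $\Xi$ is an open map.
\end{proof}

The next estimate uses no smoothness of $F$, and it holds arbitrarily close to the real axis.

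\begin{lemma}\label{lem:apriori}
Let $\zeta=y+i\theta/\beta\in\Sigma$ satisfy $\Im\Xi(\zeta)\ge0$ and $m(y)\le1/8$. Then
\[
|U(\zeta)-T_n(y)|\le\sqrt{8m(y)|\Phi_n(y)|}+8m(y)\bigl(1+|\Phi_n(y)|\bigr).
\]
\end{lemma}

\begin{proof}
Denote the left side by $\Delta$. If $\theta\ge\pi/3$, then $\Delta\le\sqrt2\,m$ by \eqref{eq:CS} and \eqref{eq:Qm}. Let $\theta<\pi/3$. By \eqref{eq:H}, the number $e^{i\theta}(1-U)(1-\overline U/n)$ has nonnegative imaginary part. Dividing by $\sin\theta$, we obtain
\[
(1-n^{-1})\,Q\cos\theta\le\Re\bigl[(1-U)(1-\overline U/n)\bigr].
\]
Since $0\le T_n\le n$, this gives $Q\le4(|\Phi_n|+\Delta)(1+\Delta)$. Now $\Delta^2\le mQ$ and $m\le1/8$ imply
\[
\Delta^2\le8m|\Phi_n|+8m(1+|\Phi_n|)\Delta,
\]
and the claim follows.
\end{proof}

\begin{lemma}\label{lem:V}
Assume (N) on $I$, and let $K\subset I$ be a compact interval. Uniformly for $\xi\in\Sigma\cup\R$ with $\Re\xi\in K$, we have $V(\xi)=T(\Re\xi)+o(1)$. Formula \eqref{eq:Z} extends $Z$ continuously to $K$, and uniformly for $x\in K$,
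\begin{equation}\label{eq:Zx}
\Re Z(x)=x-\frac{\log\Phi(x)+o(1)}{\beta},\qquad \Im Z(x)=\frac{\pi w_{n,\beta}(x)}{\beta^2(\Phi(x)+o(1))}.
\end{equation}
If $w_{n,\beta}(x)>0$, then $Z(x)\in\Sigma$, $U(Z(x))=V(x)$ and $\Xi(Z(x))=x$.
\end{lemma}

\begin{proof}
We may assume that $K$ has an interior point $y$. Take a compact interval $K'\subset I$ containing $K$ in its interior. If $\xi\in\Sigma$ and $\Re Z(\xi)\in K'$, then Lemmas \ref{lem:tail} and \ref{lem:apriori} give $V(\xi)=T(\Re Z(\xi))+o(1)$. Since $\max_{K'}T<1$, it follows that $|Z(\xi)-\xi|\le C/\beta$.

Therefore the condition $\Re Z(\xi)\in K'$ defines an open and closed subset of the connected set $\{\xi\in\Sigma:\Re\xi\in K\}$. This subset is not empty. Indeed, for $\zeta=y+i\pi/(2\beta)$ we have $U(\zeta)\to T(y)$ by \eqref{eq:CS} and \eqref{eq:Qm}, so $\Xi(\zeta)$ belongs to it. This proves the first assertion on $\Sigma$. The rest follows by continuity and \eqref{eq:ImL}.
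\end{proof}

\section{The scale $\beta^{-2}$ (semicircular smoothing)}

In this section we magnify $\nu_n$ around a point $y$ by setting
\[
\sigma_{n,y}(A):=\beta^2\nu_n(y+\beta^{-2}A).
\]
Under (B), the family $\sigma_{n,y_n}$ is vaguely relatively compact whenever $y_n$ converges in $O$. Its limit points give uniformly bounded mass to unit intervals.

\begin{definition}\label{def:q}
Let $\sigma$ be a measure on $\R$ with $\sup_t\sigma([t,t+1])<\infty$, and put
\[
g_\sigma(z):=\int\Bigl(\frac1{t-z}-\frac t{1+t^2}\Bigr)d\sigma(t),\qquad z\in\C^+.
\]
For $v>0$ and $s\in\R$, consider the equation
\begin{equation}\label{eq:fix}
z=s+vg_\sigma(z),\qquad z\in\C^+ .
\end{equation}
We set $q_{\sigma,v}(s):=\Im z/(\pi v)$ if it has a solution $z$, and $q_{\sigma,v}(s):=0$ otherwise.
\end{definition}

Since $\Im g_\sigma$ is bounded on $\{\Im z\ge1\}$, the function $z-vg_\sigma(z)$ is not constant. The Schwarz lemma then shows that \eqref{eq:fix} has at most one solution. For a probability measure $\sigma$, this definition is Biane's formula \cite{B97a} for the density of the free convolution of $\sigma$ with the semicircular law of variance $v$, up to a translation.

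\begin{lemma}\label{lem:P}
Assume (N) and (B) on $O$. Let $K\subset O$ be compact and let $\varepsilon>0$.
\begin{enumerate}
\item $P(y+i\theta/\beta)\le C$ for $y\in K$ and $\varepsilon/\beta\le\theta\le\pi$.
\item If (M) holds on $O$, then $P(y+i\theta/\beta)=\lambda(y)(1-\theta/\pi)+o(1)$ uniformly in the same range.
\item If $y_n\to x\in O$ and $\sigma_{n,y_n}\to\sigma$ vaguely, then $\pi P(y_n+\beta^{-2}z)\to\Im g_\sigma(z)$ locally uniformly on $\C^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:k} and \eqref{eq:far}, the set $|t-y|\ge\delta$ contributes $o(1)$ both to $P$ and to $\int k_\theta(y-t)\,dt$. Partition $\R$ into half-open intervals of length $h\beta^{-2}$. The upper and lower Riemann sums of $k_\theta(y-\cdot)$ differ from $1-\theta/\pi$ by at most $2h\beta^{-2}k_\theta(0)\le h/\varepsilon$. Taking $h=1$ and using (B), we get (1).

Under (M), every interval of the partition which meets $(y-\delta,y+\delta)$ has $\nu_n$-measure $h\beta^{-2}(\lambda(y)+O(\delta)+o(1))$. Letting $n\to\infty$ and then $h,\delta\to0$, we get (2).

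For (3), write
\[
\pi P(y_n+\beta^{-2}z)=\int\frac{\sin(\Im z/\beta)}{\beta}\,D_{\Im z/\beta}\Bigl(\frac{\Re z-t}{\beta}\Bigr)\,d\sigma_{n,y_n}(t).
\]
We have $1/D_\theta(s)=4\sinh^2(s/2)+4\sin^2(\theta/2)$. So, for $z$ in a compact set, the integrand is at most $C/(1+t^2)$ and converges locally uniformly to $\Im z/|z-t|^2$. On $|t|\le\delta\beta^2$ the masses of unit intervals are bounded by (B), and the remaining $t$ contribute $o(1)$. This proves (3).
\end{proof}

\begin{theorem}\label{thm:local}
Assume (N) and (B) on $I$. On each compact subset of $I$, the function
\[
\chi_n(y):=y+\beta^{-1}L\bigl(\Re U(y+i\beta^{-2})\bigr)
\]
is defined and continuous for large $n$, and $\chi_n(y)=y+\beta^{-1}(\log\Phi(y)+o(1))$ uniformly. If $y_n\to x\in I$ and $\sigma_{n,y_n}\to\sigma$ vaguely, then
\[
w_{n,\beta}\bigl(\chi_n(y_n)+\beta^{-2}s\bigr)\to q_{\sigma,1/\Phi(x)}(s)
\]
locally uniformly in $s\in\R$.
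\end{theorem}

\begin{proof}
By Lemma \ref{lem:P}(1), $Q(y+i\beta^{-2})=\pi P(y+i\beta^{-2})/(\beta\sin\beta^{-1})$ is locally bounded, uniformly in $n$. So \eqref{eq:CS} and Lemma \ref{lem:tail} give $U(y+i\beta^{-2})\to T(y)$ locally uniformly. This proves the claims on $\chi_n$.

Put $v:=1/\Phi(x)$, $c_n:=\Re U(y_n+i\beta^{-2})$ and
\[
g_n(z):=\beta\bigl(U(y_n+\beta^{-2}z)-c_n\bigr).
\]
By Lemma \ref{lem:P}(3), $\Im g_n\to\Im g_\sigma$. Also $\Re g_n(i)=0=\Re g_\sigma(i)$. Hence $g_n\to g_\sigma$ locally uniformly on $\C^+$. Since $c_n\to T(x)$ and $L'(u)\to-1/(1-u)$ uniformly near $T(x)$, we obtain
\begin{align*}
h_n(z)&:=\beta^2\bigl(\Xi(y_n+\beta^{-2}z)-\chi_n(y_n)\bigr)\\
&=z+\beta\bigl(L(c_n+g_n(z)/\beta)-L(c_n)\bigr)\to z-vg_\sigma(z)
\end{align*}
locally uniformly. Let $s_n\to s$ and $x_n:=\chi_n(y_n)+\beta^{-2}s_n$. It suffices to show that $w_{n,\beta}(x_n)\to q_{\sigma,v}(s)$.

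Suppose first that \eqref{eq:fix} has a solution $z$. By Hurwitz's theorem there are $z_n\to z$ with $h_n(z_n)=s_n$. Lemma \ref{lem:sub} then gives $w_{n,\beta}(x_n)=\Im g_n(z_n)/\pi\to q_{\sigma,v}(s)$.

Suppose next that \eqref{eq:fix} has no solution, but that $w_{n,\beta}(x_n)\ge\varepsilon$ along a subsequence, with $0<\varepsilon<1$. Put $z_n:=\beta^2(Z(x_n)-y_n)$. By Lemma \ref{lem:V}, we have $\Im z_n\ge\varepsilon$, $h_n(z_n)=s_n$ and
\[
z_n=s_n-\beta\bigl(L(V(x_n))-L(c_n)\bigr),\qquad g_n(z_n)=\beta(V(x_n)-c_n).
\]
Both $V(x_n)$ and $c_n$ tend to $T(x)<1$. Hence $z_n=o(\beta)$ and $|z_n-s_n|\le C|g_n(z_n)|$.

By Lemma \ref{lem:P}(1), the harmonic function $\Im g_n$ is bounded by a constant on $\{|\Re z|\le\beta,\ \varepsilon/2\le\Im z\le\beta\}$. Therefore $|g_n'(z)|\le C/\Im z$ for $|\Re z|\le\beta/2$ and $\varepsilon\le\Im z\le\beta/2$. We integrate from $i$ up to the height $1+|z_n|$, then horizontally, and then down to $z_n$. This gives $|g_n(z_n)|\le C\log(2+|z_n|)$. Thus $(z_n)$ is bounded, and any limit point solves \eqref{eq:fix}. This contradiction shows that $w_{n,\beta}(x_n)\to0$.
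\end{proof}

\begin{example}[Integer-valued samples]\label{ex:lattice}
Let $\alpha>0$, and let $F$ be carried by the integers, with mass $\sim\alpha k^{-\alpha-1}$ at $k$ as $k\to\infty$. Take $a_n=n^{1/\alpha}$ and $b_n=0$. Then
\begin{equation}\label{eq:lattice}
\nu_n(\{y\})=a_n^{-1}(\lambda(y)+o(1)),\qquad y\in a_n^{-1}\mathbb Z,
\end{equation}
locally uniformly on $J$. Suppose that $\beta_n^2/a_n\to d\in(0,\infty)$. Then (N) and (B) hold. For lattice points $y_n\to x>1$ we obtain
\[
\sigma=\varphi(x)\,d\sum_{k\in\mathbb Z}\delta_{kd},\qquad g_\sigma(z)=-\pi\varphi(x)\cot(\pi z/d).
\]
With $\kappa=i\cot(\pi z/d)$, equation \eqref{eq:fix} for $v=1/\Phi(x)$ is equivalent to $z=s+i\pi v\varphi(x)\kappa$ together with
\[
\frac{\kappa-1}{\kappa+1}\,e^{\tau\kappa/2}=e^{2\pi is/d},\qquad\Re\kappa>0,\qquad
\tau:=\frac{4\pi^2\varphi(x)}{d\,\Phi(x)}=\frac{4\pi^2\alpha}{d\,(x^{\alpha+1}-x)}.
\]
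By Biane \cite{B97b}, $\Re\kappa$ (read as $0$ if there is no solution) is the density $f_\tau(e^{2\pi is/d})$ of the free unitary Brownian motion at time $\tau$ with respect to the Haar measure. Hence
\[
w_{n,\beta}\bigl(\chi_n(y_n)+\beta^{-2}s\bigr)\to\varphi(x)\,f_\tau(e^{2\pi is/d}).
\]
The density $f_\tau$ is positive everywhere for $\tau>4$ and vanishes on an arc for $\tau<4$ \cite{B97b}. Let $x_c>1$ solve $x_c^{\alpha+1}-x_c=\pi^2\alpha/d$. The local limit is then a strictly positive periodic function for $1<x<x_c$, and it splits into separate bands for $x>x_c$.
\end{example}

\section{The scale $1$ (convergence of densities)}

We can now answer the question of the introduction. For the necessity of (M), we use subordination in the reverse direction.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:D} and $\beta_n\to\infty$.
\begin{enumerate}
\item $W_{n,\beta}$ converges to $\Phi$ in distribution if and only if (N) holds on $I$.
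\item $w_{n,\beta}\to\varphi$ locally uniformly on $I$ if and only if (N) and (M) hold on $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $x\in I$ and $\xi=x+i\pi/(2\beta)$. If (N) holds, then $V(\xi)\to T(x)$ by Lemma \ref{lem:V}. By \eqref{eq:CS} and \eqref{eq:Qm},
\[
|V(\xi)-\rho_n((x,\infty))|\le2\Im V(\xi)\to0 .
\]
So $\rho_n((x,\infty))\to T(x)$ on $I$, which is convergence in distribution.

Conversely, convergence in distribution implies $m_{\rho_n}(x)\to0$, since $\Phi$ is continuous. Thus $V(\xi)\to T(x)$ by \eqref{eq:CS} and \eqref{eq:Qm}. By \eqref{eq:Z}, we have $Z(\xi)=y_n+i\theta_n/\beta$ with $y_n=x+O(1/\beta)$ and $\theta_n\to\pi/2$. Hence
\[
m(x)\le e^{\beta|y_n-x|}m(y_n)\le C\,Q(Z(\xi))=C\,\frac{\Im V(\xi)}{\sin\theta_n}\to0,
\]
which gives (N).

(2) Assume (N) and (M), and let $x_n\to x\in I$. By the intermediate value theorem, there are $y_n\to x$ with $\chi_n(y_n)=x_n$. By (M), $\sigma_{n,y_n}$ converges vaguely to $\sigma=\varphi(x)\,dt$. For this measure $g_\sigma\equiv i\pi\varphi(x)$ and $q_{\sigma,v}\equiv\varphi(x)$. Theorem \ref{thm:local} gives $w_{n,\beta}(x_n)\to\varphi(x)$, and so the convergence is locally uniform.

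Conversely, assume that $w_{n,\beta}\to\varphi$ locally uniformly on $I$. Since $\int_I\varphi=1$, convergence in distribution holds, and so does (N). By \eqref{eq:k},
\begin{equation}\label{eq:Prho}
P_{\rho_n}(x+i\theta/\beta)=\varphi(x)(1-\theta/\pi)+o(1),
\end{equation}
uniformly for $0<\theta<\pi$ and locally uniformly for $x\in I$.

Fix a compact interval $K\subset I$, and consider $\zeta\in\Sigma$ with $\Re\zeta\in K$. If $\Im\Xi(\zeta)\ge0$, then Lemma \ref{lem:apriori} gives $U(\zeta)=T(\Re\zeta)+o(1)$, and so $\Xi(\zeta)=\zeta+O(1/\beta)$. If $\Xi(\zeta)$ is real, then $\zeta=Z(\Xi(\zeta))$ by Lemma \ref{lem:sub}, and \eqref{eq:Zx} gives $\Im\zeta\le C_0\beta^{-2}$ for a constant $C_0$. Thus $\Im\Xi$ has no zero on the rectangle
\[
\Re\zeta\in K,\qquad C_0\beta^{-2}<\Im\zeta\le\pi/(2\beta).
\]
It is positive on the upper side, as in the proof of Lemma \ref{lem:V}. Hence it is positive on the whole rectangle, where consequently $P=P_{\rho_n}\circ\Xi$ and $0<\Im\Xi(\zeta)<\Im\zeta$. By \eqref{eq:Prho}, for each $z$ with $\Im z>C_0$,
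\begin{equation}\label{eq:Pconv}
P(y+\beta^{-2}z)\to\varphi(y)
\end{equation}
locally uniformly for $y$ in the interior of $K$.

The formula in the proof of Lemma \ref{lem:P}(3) shows that the left side of \eqref{eq:Pconv} is at least $c\,\sigma_{n,y}([0,1])$. As $K$ is arbitrary, (B) holds on $I$. Now let $y_n\to x\in I$, choose $K$ with $x$ in its interior, and let $\sigma$ be a vague limit point of $\sigma_{n,y_n}$. We apply Lemma \ref{lem:P}(3) along a subsequence. By \eqref{eq:Pconv}, $\Im g_\sigma=\pi\varphi(x)$ on $\{\Im z>C_0\}$, and hence on $\C^+$. Stieltjes inversion gives $\sigma=\varphi(x)\,dt$. Therefore $\sigma_{n,y_n}((0,h])\to h\varphi(x)$ for all such sequences $y_n$ and all $h>0$, which is (M).
\end{proof}

On a compact subset of $I$, the law of $W_n$ coincides with $\nu_n$ for large $n$. The criterion can therefore be expressed through the spectral maximum.

\begin{corollary}\label{cor:hard}
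Assume \eqref{eq:D}.
\begin{enumerate}
\item Let $\delta_n$ be the Kolmogorov distance between the law of $W_n$ and $\Phi$. If $\beta_n\to\infty$, (N) holds on $I$ and $\beta_n^2\delta_n\to0$, then $w_{n,\beta}\to\varphi$ locally uniformly on $I$.
\item The latter convergence holds for all sequences with $\beta_n/\log n\to\infty$ if and only if, for each compact $K\subset I$, the law of $W_n$ is eventually absolutely continuous on $K$ and its density tends to $\varphi$ in $L^\infty(K)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (M) is immediate in (1) and in the ``if'' part of (2). Suppose that the condition in (2) fails. Then, along a subsequence, there are half-open intervals $A_n$ in a fixed compact subset of $I$ such that $|\nu_n(A_n)/\int_{A_n}\varphi-1|\ge\varepsilon$. One of the two halves of $A_n$ has the same property, so we may assume that $|A_n|\le n^{-2}$. For $\beta_n=|A_n|^{-1/2}$, condition (M) fails with $h=1$.
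\end{proof}

\begin{corollary}\label{cor:rate}
Assume (N) on $I$. Suppose that $\varepsilon_n\to0$ and that, on each compact subset of $I$, the law of $W_n$ has a density $\varphi+O(\varepsilon_n)$. Then, locally uniformly on $I$,
\[
w_{n,\beta}=\varphi-\frac1\beta(\varphi\log\Phi)'+O(\varepsilon_n)+o(\beta^{-1}).
\]
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main} and Lemma \ref{lem:V}, $w_{n,\beta}(x)=P(y+i\theta/\beta)$, where
\[
y=x-\frac{\log\Phi(x)+o(1)}\beta,\qquad\frac\theta\pi=\frac{\varphi(x)/\Phi(x)+o(1)}{\beta}.
\]
The kernel $k_\theta$ is even, and its second moment is $O(\beta^{-2})$ by \eqref{eq:k}. With \eqref{eq:far}, this gives
\[
P(y+i\theta/\beta)=\varphi(y)(1-\theta/\pi)+O(\varepsilon_n+\beta^{-2}).
\]
It remains to expand $\varphi$ at $x$ and to use $(\varphi\log\Phi)'=\varphi'\log\Phi+\varphi^2/\Phi$.
\end{proof}

For the von Mises classes of \cite{KU}, the results there supply $\varepsilon_n$. In the Fr\'echet case, for instance, $\varepsilon_n=n^{-1}\lor g(a_n)$, where $g$ is a nonincreasing bound for the error in the von Mises condition.

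\begin{example}
In (1) and (2) we take $\alpha>0$, $a_n=n^{1/\alpha}$, $b_n=0$ and $\beta_n/\log n\to\infty$.
\begin{enumerate}
\item ({\it Integer-valued samples}) Let $F$ be as in Example \ref{ex:lattice}. If $\beta_n^2/a_n\to0$, then \eqref{eq:lattice} gives (M). Otherwise, for small $h$ and infinitely many $n$, some windows of length $h\beta_n^{-2}$ contain no lattice point. Hence $w_{n,\beta}\to\varphi$ locally uniformly on $I$ if and only if $\beta_n=o(n^{1/(2\alpha)})$.

When $1-F(k)=k^{-\alpha}$ for integers $k\ge1$, we have $\delta_n=O(1/a_n)$. So in Corollary \ref{cor:hard}(1) it is not enough that $\beta_n^2\delta_n$ be bounded by a small constant.

\item ({\it A smooth tail without the von Mises condition}) Let $1-F(x)=x^{-\alpha}(1+cx^{-1}\sin x)$ for large $x$, where $0<c<\alpha$. On compact subsets of $I$, the density of $W_n$ is $x^{-\alpha-1}(\alpha-c\cos(a_nx)+o(1))$, which does not converge. Averaging the cosine over a window shows that (M) holds exactly when $\beta_n=o(n^{1/(2\alpha)})$.

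\item ({\it $\ell^p$-norms}) Let $Y_j$ be free with a common law $\mathsf P$ on $(0,\infty)$, whose tail is regularly varying of index $-\gamma<0$. Choose $r_n$ with $n\mathsf P((r_n,\infty))\to1$. For $X_j=\log Y_j$, condition \eqref{eq:D} holds with $\alpha=0$, $a_n=1/\gamma$ and $b_n=\log r_n$. Moreover,
\[
r_n^{-1}(Y_1^p+\dots+Y_n^p)^{1/p}=\exp(W_{n,p/\gamma}/\gamma).
\]
For fixed $\beta>1$, Karamata's theorem \cite{R} shows that the integral in (N) tends to $e^{-x}/(\beta-1)$. This integral is nonincreasing in $\beta$, so (N) holds for every $p=p_n\to\infty$. Therefore the density of the normalized $\ell^p$-norm tends to $\gamma x^{-\gamma-1}$ locally uniformly on $(1,\infty)$ if and only if, for all $h>0$,
\[
np_n^2\,\mathsf P\bigl((r_nx,\ r_nx(1+hp_n^{-2})]\bigr)\to h\gamma x^{-\gamma}
\]
locally uniformly in $x>1$. For fixed $p>\gamma$, in contrast, the density of the normalized sum of $p$-th powers converges to a free stable density with no further condition \cite{BP99,BWZ18}.
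\end{enumerate}
\end{example}

\section{The scale $\beta^{-1}$ (the left edge)}

The density $\varphi$ jumps from $0$ to $\lambda_0:=\lambda(\ell)$ at $\ell$, so the continuous functions $w_{n,\beta}$ cannot converge uniformly there. In this section we describe the transition. The function
\[
S(\vartheta):=\log\frac{\vartheta}{\sin\vartheta}-\vartheta\cot\vartheta
\]
increases from $-1$ to $\infty$ on $(0,\pi)$. Define the continuous function $\Lambda$ by $\Lambda(s):=0$ for $s\le-1$ and $\Lambda(S(\vartheta)):=\vartheta/\pi$. Consider the equation
\begin{equation}\label{eq:Lambert}
-ue^u=e^s,\qquad|\Im u|<\pi,\quad s\in\R .
\end{equation}
It has real solutions exactly when $s\le-1$. Taking imaginary parts shows that its non-real solutions are $u=-\vartheta\cot\vartheta\pm i\vartheta$ with $s=S(\vartheta)$. Thus every solution satisfies $|\Im u|=\pi\Lambda(s)$, and $\Lambda$ is the function named in the introduction.

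A parametrization of this kind appears in Biane's formulas for free stable densities \cite[Appendix]{BP99}. See also \cite{De} for free stable laws of small index and \cite{AH18} for logarithmic limits of free L\'evy processes.

Let $\ell_n:=\inf\{x:T_n(x)\le1\}$, so that $\ell_n\to\ell$, and put
\[
s_n(x):=\beta(x-\ell_n)+\log(\beta/\lambda_0).
\]

\begin{theorem}\label{thm:edge}
Assume (N) and (M) on an open interval containing $I\cup\{\ell\}$. Then
\[
\min\operatorname{supp}\rho_n=\ell_n-\frac{\log(\beta/\lambda_0)+1+o(1)}{\beta},
\]
and for every $b\in I$,
\[
\sup_{x\le b}\bigl|w_{n,\beta}(x)-\lambda(x\lor\ell)\Lambda(s_n(x))\bigr|\to0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: rescaling.} For $|\Im u|<\pi$, put
\[
A_n(u):=\frac{\beta}{\lambda_0}\Bigl(1-U\Bigl(\ell_n+\frac{u+i\pi}{\beta}\Bigr)\Bigr),\qquad
E_n(u):=\frac{\beta}{\lambda_0}e^{-\beta\ell_n}H(-e^{\beta\ell_n+u}).
\]
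Lemma \ref{lem:P}(2) and the symmetry $A_n(\bar u)=\overline{A_n(u)}$ give $\Im A_n(u)\to\Im u$ locally uniformly. Moreover,
\[
\lambda_0A_n(0)=\beta\Phi_n(\ell_n)+\int_{t>\ell_n}\frac{\beta\,d\nu_n(t)}{1+e^{\beta|t-\ell_n|}}-\int_{t\le\ell_n}\frac{\beta\,d\nu_n(t)}{1+e^{\beta|t-\ell_n|}}.
\]
Here $0\le\Phi_n(\ell_n)\le\nu_n(\{\ell_n\})=O(\beta^{-2})$. Both integrals tend to $\lambda_0\log2$, by the Riemann sum argument of Lemma \ref{lem:P}. Hence $A_n(0)\to0$. With \eqref{eq:H} we conclude that, locally uniformly,
\[
A_n(u)\to u,\qquad E_n(u)\to-ue^u .
\]
Note that $H(-e^{\beta\ell_n+u})=e^{\beta x}$ is equivalent to $E_n(u)=e^{s_n(x)}$.

\emph{Step 2: the bottom of the spectrum.} There are real $u_n^*\to-1$ with $E_n'(u_n^*)=0$. So $H'(r_n^*)=0$ at $r_n^*:=-e^{\beta\ell_n+u_n^*}$. By \eqref{eq:ImH}, the derivative $H'(r)=1-\int(r-t)^{-2}d\eta(t)$ is strictly decreasing on $(-\infty,0)$, and a point $r<0$ lies in $\overline\Omega$ exactly when $r\le r_n^*$.

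Therefore $\omega$ is real on $(-\infty,H(r_n^*)]$. Being continuous and injective, it is non-real immediately to the right of $H(r_n^*)$. By \eqref{eq:sub}, the point $x_n^*:=\min\operatorname{supp}\rho_n$ satisfies $e^{s_n(x_n^*)}=E_n(u_n^*)\to e^{-1}$. This proves the first claim, and also the second claim on $x\le x_n^*$.

\emph{Step 3: bounded values of $s_n$.} Fix $R>0$ and define $x_n^R$ by $s_n(x_n^R)=R$. The solutions of \eqref{eq:Lambert} with $-2\le s\le R$ form a compact subset of the strip $|\Im u|<\pi$. Let $\mathcal K$ be a compact neighborhood of this set in the strip. For large $n$, the function $E_n$ takes no value in $[e^{-2},e^R]$ on $\partial\mathcal K$.

We follow the continuous curve $x\mapsto\omega(e^{\beta x})$ from $x_n^*$, writing it as $-e^{\beta\ell_n+u_n(x)}$. The point $u_n(x)$ starts at $u_n^*$, satisfies $\Im u_n(x)\le0$, and cannot reach $\partial\mathcal K$ while $x\le x_n^R$. Every limit point of the pairs $(u_n(x),s_n(x))$ solves \eqref{eq:Lambert}. Thus, uniformly on $[x_n^*,x_n^R]$,
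\[
w_{n,\beta}(x)=-\frac{\lambda_0}{\pi}\Im A_n(u_n(x))=\lambda_0\Lambda(s_n(x))+o(1).
\]
This interval shrinks to $\ell$, so the second claim holds on it. We also obtain
\begin{equation}\label{eq:start}
u_n(x_n^R)\to-\vartheta\cot\vartheta-i\vartheta,\qquad\vartheta=\pi\Lambda(R).
\end{equation}

\emph{Step 4: large values of $s_n$.} Fix $b'\in I$ with $b'>b$, and fix $0<\theta_0<\pi/2$. For $\varepsilon>0$ and $R_0\ge1$, consider the rectangle
\[
\mathcal R:=\{y+i\theta/\beta:\ \ell_n+R_0/\beta\le y\le b',\ \varepsilon/\beta\le\theta\le\theta_0\}.
\]
In this step, $c$ and $C$ do not depend on $\theta_0,\varepsilon,R_0,R$, although the required size of $n$ may. By (M), Lemma \ref{lem:P}(2) and \eqref{eq:Qm} at $\theta=\pi/2$, we have on $\mathcal R$
\[
c(y-\ell_n)\le\Phi_n(y)\le C(y-\ell_n),\qquad c/\beta\le\Im U\le C/\beta,\qquad m(y)\le C/\beta .
\]

Suppose that $\zeta=y+i\theta/\beta\in\mathcal R$ and that $x=\Xi(\zeta)$ is real. Since $m(y)/\Phi_n(y)\le C/R_0$, Lemma \ref{lem:apriori} gives, for large $R_0$,
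\begin{equation}\label{eq:1-U}
\tfrac12\Phi_n(y)\le\Re(1-U(\zeta))\le|1-U(\zeta)|\le\tfrac32\Phi_n(y).
\end{equation}
So the integral in \eqref{eq:ImL}, taken at $u=U(\zeta)$, lies between $c$ and $2/\Phi_n(y)$. As $\theta=-\Im L(U(\zeta))$, we get
\[
c/\beta\le\theta\le C/R_0 .
\]
Choose $\varepsilon<c$ and $R_0>C/\theta_0$. Then $\zeta$ lies on neither horizontal side of $\mathcal R$. If $\zeta$ lies on the right side, then \eqref{eq:1-U} gives $x=b'+O(1/\beta)>b$. If it lies on the left side, then
\[
s_n(x)=R_0+\log\bigl(\beta|1-U(\zeta)|/\lambda_0\bigr)+o(1)\le R_0+\log(CR_0).
\]

Now choose $R>R_0+\log(CR_0)$ so large that $\vartheta=\pi\Lambda(R)$ satisfies $-\vartheta\cot\vartheta>R_0$ and $\pi-\vartheta<\theta_0$. Then $\Xi$ maps no point of $\partial\mathcal R$ into $[x_n^R,b]$. By \eqref{eq:start}, the point $\beta^{-1}\Log\omega(e^{\beta x})$ lies in the interior of $\mathcal R$ for $x=x_n^R$. It therefore stays in $\mathcal R$ for all $x\in[x_n^R,b]$.

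Write this point as $y+i\theta/\beta$. By \eqref{eq:1-U}, we have $|y-x|=O(\beta^{-1}\log\beta)$. Lemmas \ref{lem:sub} and \ref{lem:P}(2) then give, uniformly on $[x_n^R,b]$,
\[
w_{n,\beta}(x)=\lambda(y)(1-\theta/\pi)+o(1)=\lambda(x\lor\ell)+O(\theta_0)+o(1).
\]
On this interval, $1-\theta_0/\pi\le\Lambda(s_n(x))\le1$. Hence the upper limit of the supremum in the theorem is $O(\theta_0)$. Letting $\theta_0\to0$ completes the proof.
\end{proof}

\begin{remark}
The normalization of \cite{KU} is $F(a_n\ell+b_n)=e^{-1/n}$. It gives $\ell_n\le\ell$, and so $s_n(x)\ge\log(\beta/\lambda_0)\to\infty$ for $x\ge\ell$. With this normalization and the hypotheses of Theorem \ref{thm:edge}, the convergence $w_{n,\beta}\to\varphi$ is therefore uniform on $(\ell,b]$ for every $b\in I$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AH18} O. Arizmendi and T. Hasebe, Limit theorems for free L\'evy processes, Electron. J. Probab. 23 (2018); arXiv:1711.10220.

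\bibitem{BB04} S. T. Belinschi and H. Bercovici, Atoms and regularity for measures in a partially defined free convolution semigroup, Math. Z. 248 (2004), 665--674.

\bibitem{BB05} S. T. Belinschi and H. Bercovici, Partially defined semigroups relative to multiplicative free convolution, Int. Math. Res. Not. (2005), 65--101.

\bibitem{BBM05} G. Ben Arous, L. V. Bogachev and S. A. Molchanov, Limit theorems for sums of random exponentials, Probab. Theory Related Fields 132 (2005), 579--612.

\bibitem{BV06} G. Ben Arous and D. V. Voiculescu, Free extreme values, Ann. Probab. 34 (2006), 2037--2059.

\bibitem{BHWZ} H. Bercovici, C.-W. Ho, J.-C. Wang and P. Zhong, Superconvergence in free probability limit theorems for arbitrary triangular arrays, arXiv:2202.02240.

\bibitem{BP99} H. Bercovici and V. Pata, Stable laws and domains of attraction in free probability theory (with an appendix by P. Biane), Ann. of Math. 149 (1999), 1023--1060.

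\bibitem{BV95} H. Bercovici and D. Voiculescu, Superconvergence to the central limit and failure of the Cram\'er theorem for free random variables, Probab. Theory Related Fields 103 (1995), 215--222.

\bibitem{BWZ18} H. Bercovici, J.-C. Wang and P. Zhong, Superconvergence to freely infinitely divisible distributions, Pacific J. Math. 292 (2018), 273--291.

\bibitem{B97a} P. Biane, On the free convolution with a semi-circular distribution, Indiana Univ. Math. J. 46 (1997), 705--718.

\bibitem{B97b} P. Biane, Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems, J. Funct. Anal. 144 (1997), 232--286.

\bibitem{D52} D. A. Darling, The influence of the maximum term in the addition of independent random variables, Trans. Amer. Math. Soc. 73 (1952), 95--107.

\bibitem{De} N. Demni, On classical and free stable laws, arXiv:1009.4926.

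\bibitem{HR82} L. de Haan and S. I. Resnick, Local limit theorems for sample extremes, Ann. Probab. 10 (1982), 396--413.

\bibitem{H15} H.-W. Huang, Supports of measures in a free additive convolution semigroup, Int. Math. Res. Not. (2015); numbering as in arXiv:1205.5542.

\bibitem{K79} T. Kato, Spectral order and a matrix limit theorem, Linear and Multilinear Algebra 8 (1979), 15--19.

\bibitem{KU} Y. Kindaichi and Y. Ueda, A note on convergence of densities to free extreme value distributions, arXiv:2405.09156.

\bibitem{R} S. I. Resnick, Extreme Values, Regular Variation, and Point Processes, Springer, 1987.

\bibitem{S01} M. Schlather, Limit distributions of norms of vectors of positive i.i.d. random variables, Ann. Probab. 29 (2001), 862--881.

\bibitem{Sw85} T. J. Sweeting, On domains of uniform local attraction in extreme value theory, Ann. Probab. 13 (1985), 196--205.

\bibitem{U22} Y. Ueda, Rates of convergence for laws of the spectral maximum of free random variables, arXiv:2105.08258.

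\end{thebibliography}

\end{document}
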